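# Rotational Symmetry Breaking in Multi-Matrix Models with a Yang–Mills Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vernizzi and Wheater studied $D$ Hermitian matrices weighted by powers of the elementary symmetric functions of $T_{\mu\nu}=\mathrm{Tr}(X_\mu X_\nu)/N$. They found that $O(D)$ is broken at large $N$ only on a boundary ray of the parameter space, and only down to one dimension. We add the commutator interaction with coupling $g$ and use the eigenvalues of $T$ as order parameters. We prove that for every $g>0$ an open broken phase adjoins that ray. For $D\ge3$ and each $1\le d<D$, an open set of parameters gives the pattern $O(d)\times O(D-d)$ at sufficiently large $g$. Explicit linear inequalities on the parameters exclude breaking at every $g$. We also prove that in the massless bosonic Yang–Mills integral, for every fixed $D\ge3$, the ratio of the largest to the smallest eigenvalue of $T$ tends to one in probability.

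## 1 Introduction

Multi-matrix integrals with an $O(D)$ symmetry arise when Yang–Mills theory is reduced to a point. The best known is the IKKT model [2], in which the matrices play the role of space-time coordinates. It was proposed in [3] that its rotational symmetry breaks spontaneously at large $N$, so that only some directions remain extended. The usual order parameters are the eigenvalues $t_1\ge\dots\ge t_D$ of $T_{\mu\nu}=\mathrm{Tr}(X_\mu X_\nu)/N$. The phase of the fermionic determinant provides one mechanism for such a breaking [4].

Vernizzi and Wheater [1] asked whether a real action can do the same. They multiplied a Gaussian weight by powers of the elementary symmetric functions of $T$ and solved the resulting model. The symmetry survives throughout the interior of the domain of existence. It breaks on a single boundary ray, where only $t_1$ is non-zero. They left open the effect of quartic interactions, and they singled out the bosonic Yang–Mills integral as a case needing an analytic answer.

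For that integral, Hotta, Nishimura and Tsuchiya [5] found no breaking, using Monte Carlo simulations and a formal $1/D$ expansion. Recent bootstrap computations assume that the symmetry is unbroken [6], and the massive model at strong coupling has been studied numerically in [7]. The massive two-matrix model is solvable [8]. Rigorous work includes small perturbations of Gaussian models, tightness at general coupling, and a two-matrix commutator model at low temperature [9], as well as convergence at finite $N$ [10]. We know of no earlier proof that decides the symmetry question for every $D\ge3$.

Here we add the Yang–Mills interaction, with coupling $g\ge0$, to the model of [1]. We prove the following, always at fixed $D$.

* In the massless bosonic Yang–Mills integral, $t_1/t_D\to1$ in probability for every $D\ge3$. With a mass term, all single-trace observables are asymptotically invariant, at every coupling (Theorem 1).
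* Explicit linear conditions on the exponents exclude breaking at every $g$. A further condition extends the symmetric phase of [1] to small $g$ (Theorem 2).
* For every $g>0$, the symmetry is broken in an open region adjoining the critical ray (Theorem 3).
* At strong coupling, the number of large eigenvalues is determined by the smallest of $D+2$ explicit numbers, provided it is unique. For $D\ge3$, every stabilizer $O(d)\times O(D-d)$ of $T$ occurs on an open set of exponents (Theorem 4).

Thus a real action needs no fine tuning to break the symmetry, and it can select any dimension.

Several tools come from elsewhere. Lemma 3 applies Steiner symmetrization in a space of matrices, together with the known fact that $D-1$ steps turn an ellipsoid into a ball [11]. Lemma 4 uses Hoppe's integration of the two-matrix model [8]. Lemma 1 adapts the tube-volume and Bézout method used for condition numbers [12], and we apply it through a Cheeger-type argument, as is done for quantum expanders [13].

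Section 2 defines the model and treats the case in which all exponents vanish. Section 3 treats general exponents, and Section 4 discusses the results and their limits. The Appendix contains the Jacobian calculation that proves Lemma 1.

## 2 The model

Let $D\ge2$. Let $\mathcal H$ be either the space of Hermitian $N\times N$ matrices or its traceless subspace, and put $n=\dim\mathcal H$. Both choices are allowed unless we say otherwise. We write Tr and tr for traces of $N\times N$ and $D\times D$ matrices. We use the operator norm $\|A\|$ and the norms
$$\|A\|_2^2=\mathrm{Tr}\,A^\dagger A,\qquad |A|^2=\|A\|_2^2/N .$$
Lebesgue measure on $\mathcal H$ is normalized by $\int e^{-N^2|A|^2}dA=1$. The letters $C,\kappa$ denote positive constants independent of $N$.

For $X\in\mathcal H^D$, let $c_k$ be the $k$-th elementary symmetric function of the eigenvalues of $T=T[X]$, with $c_0=1$. The partition function is
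$$\mathcal Z=\int dX\,e^{-N^2(\mathrm{tr}\,\Lambda T+gK)}\prod_{k=1}^D c_k^{\alpha_kN^2},\qquad K=\sum_{\mu<\nu}\big|[X_\mu,X_\nu]\big|^2 .\tag{2.1}$$
The real symmetric matrix $\Lambda$ is a source. The model is $O(D)$ invariant at $\Lambda=1$, and $g=0$ gives the model of [1].

It is convenient to replace the real exponents $\alpha_k$ by the coordinates
$$b_p=\sum_{k>p}(k-p)\alpha_k,\qquad a_p=b_p+\frac{D-p}{2},\qquad 0\le p<D,$$
and to put $b_D=0$. The interior of the domain of existence found in [1] is
$$\mathcal D=\{a_0,\dots,a_{D-1}>0\}.$$
The critical ray is $\{a_0>0,\ a_1=\dots=a_{D-1}=0\}$. We always assume $\alpha\in\mathcal D$.

For $T>0$ put
$$\hat c_k=c_k\Big/\binom Dk,\qquad \bar t=\hat c_1,\qquad \tau=(\det T)^{1/D},\qquad r_p=\log\frac{\hat c_p^{\,2}}{\hat c_{p-1}\hat c_{p+1}} .$$
Newton's inequalities say that $r_p\ge0$, with equality only when $T$ is scalar. Since $c_k$ is comparable to $t_1\cdots t_k$, we also have $r_p=\log(t_p/t_{p+1})+O(1)$. From now on we use $\hat c_k$ in (2.1), which only changes the normalization. The identity $\log\hat c_k=k\log\bar t-\sum_{p=1}^{k-1}(k-p)r_p$ gives
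$$U(T):=\mathrm{tr}\,T-\sum_k\alpha_k\log\hat c_k=D\bar t-b_0\log\bar t+\sum_{p=1}^{D-1}b_pr_p,\tag{2.2}$$
$$\log\frac{\bar t}{\tau}=\sum_{p=1}^{D-1}\frac{D-p}{D}\,r_p .\tag{2.3}$$
Subtracting $\frac12\log\det T$ from $U$ therefore replaces each $b_p$ by $a_p$.

The map $X\mapsto T$ has the Wishart Jacobian $e^{O(N^2)}(\det T)^{(n-D-1)/2}$. Since $K\ge0$ and all $a_p>0$, the unnormalized density of $T$ is at most
$$\exp\big\{-N^2[\kappa(\mathrm{tr}\,T-\log\det T)-C]\big\}\tag{2.4}$$
for $\Lambda\ge\frac12$ and large $N$. In particular, (2.1) converges.

We begin with $\alpha=0$, which is the massive Yang–Mills integral. We also consider the massless integral, with weight $e^{-N^2K}$ on traceless matrices. It converges for $D\ge3$ and $N\ge4$ [10].

**Theorem 1.**

*(i) Let $\alpha=0$, $\Lambda=1$, and $f(X)=\frac1N\mathrm{Tr}\,X_{\mu_1}\cdots X_{\mu_k}$. For all $g\ge0$ and $Q\in O(D)$,*
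$$\big\langle|f(QX)-f(X)|^2\big\rangle\le C_{k,D}\,N^{-2}.$$

*(ii) In the massless integral with $D\ge3$, $t_1/t_D\to1$ in probability as $N\to\infty$.*

Both parts rest on one observation. With $X'=(X_2,\dots,X_D)$,
$$K(X)=K(X')+\frac1N\mathrm{Tr}\,X_1\Delta X_1,\qquad \Delta=\sum_{\mu\ge2}[X_\mu,[X_\mu,\cdot\,]]\ge0 .\tag{2.5}$$
Given $X'$, the matrix $X_1$ is thus a centred Gaussian. Its law is invariant under the reflection $\sigma:X_1\mapsto-X_1$, so $f$ and $f\circ\sigma$ have the same conditional mean. The Gaussian Poincaré inequality gives, for real $f$,
$$\big\langle(f\circ\sigma-f)^2\,\big|\,X'\big\rangle\le4\,\mathrm{Var}(f\,|\,X')\le4\big\langle\nabla_1f\cdot\mathrm{Cov}(X_1|X')\,\nabla_1f\,\big|\,X'\big\rangle .\tag{2.6}$$
We write $u\cdot X=\sum_\mu u_\mu X_\mu$ and $R=\max_{|u|=1}\|u\cdot X\|$. We shall also use that the operator $[A,[A,\cdot\,]]$ on $\mathcal H$ has trace
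$$2N\,\mathrm{Tr}A^2-2(\mathrm{Tr}A)^2\le2N^2|A|^2.\tag{2.7}$$

*Proof of (i).* In the norm $|\cdot|$, the conditional covariance is $(1+g\Delta)^{-1}/(2N^2)$, which is at most its value at $g=0$. Adding a conditionally independent centred Gaussian to $X_1$ therefore produces a GUE matrix, traceless if $\mathcal H$ is. By Jensen's inequality, each moment of $\|X_1\|$, and hence of $R$, is bounded uniformly in $N$ and $g$.

Let $f$ be the real or imaginary part of the normalized trace of a product of $k$ matrices $u_i\cdot X$, with $|u_i|=1$. Then $|\nabla_1f|\le kR^{k-1}$, and (2.6) proves the bound for $Q=\sigma$. This class of functions and the measure are $O(D)$ invariant, so the bound holds for every reflection. Every $Q$ is a product of at most $D$ reflections, and the triangle inequality finishes the proof. ∎

Without a mass we need a lower bound on $\Delta$. For an orthogonal projection $P$ of rank $0<k<N$, put
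$$q(P)=\|[X_2,P]\|_2^2+\|[X_3,P]\|_2^2,\qquad \bar k=\min(k,N-k).$$
Let $\theta$ be the minimum of $q(P)/\bar k$ over all such projections. It depends only on $X'$.

**Lemma 1.** *For $D\ge3$ there is $h=h(D)>0$ such that, in the massless integral, $\theta\ge h/R^2$ with probability at least $1-4e^{-N}$.*

The proof is in the Appendix.

*Proof of (ii).* Almost surely only scalars commute with both $X_2$ and $X_3$. Hence $\theta>0$ and $\Delta$ is invertible on $\mathcal H$. In the norm $\|\cdot\|_2$, the conditional covariance of $X_1$ is $\Delta^{-1}/(2N)$. We proceed in five steps.

**1. A bound on the covariance.** Let $Z\in\mathcal H$ have eigenvalues $z_1\ge\dots\ge z_N$. Put $\gamma_k=z_k-z_{k+1}$, and let $P_k$ project on the first $k$ eigenvectors. For $i<j$ we have $(z_i-z_j)^2\ge\sum_{i\le k<j}\gamma_k^2$. Therefore
$$\mathrm{Tr}\,Z\Delta Z\ge\sum_k\gamma_k^2\,q(P_k)\ge\theta\sum_k\bar k\,\gamma_k^2 .$$
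For traceless $B$ we have $\mathrm{Tr}\,BZ=\sum_k\gamma_k\mathrm{Tr}\,BP_k$. Suppose that $|\mathrm{Tr}\,BP|\le\beta_k$ for every projection of rank $k$. Then Cauchy–Schwarz gives
$$\mathrm{Tr}\,B\Delta^{-1}B=\sup_Z\frac{(\mathrm{Tr}\,BZ)^2}{\mathrm{Tr}\,Z\Delta Z}\le\frac1\theta\sum_{k=1}^{N-1}\frac{\beta_k^2}{\bar k}.\tag{2.8}$$

**2. The spectral edge is isotropic.** For a unit vector $u$, let $x(u)$ be the largest eigenvalue of $u\cdot X$, with unit eigenvector $\psi$. Its gradient in $X_1$ is almost everywhere $u_1(\psi\psi^\dagger-1/N)$, for which we may take $\beta_k=1$. By (2.6) and (2.8),
$$\big\langle\theta\,(x(u)-x(\sigma u))^2\big\rangle\le4(1+\log N)/N .$$
Lemma 1 now shows that $(x(u)-x(\sigma u))/R\to0$ in probability. Any two unit vectors are exchanged by a reflection. By invariance, $(x(u)-x(v))/R\to0$ for all fixed $u,v$. The function $x/R$ is 1-Lipschitz on the sphere and has maximum 1. Using a finite net, we obtain
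$$x(u)/R\to1\quad\text{in probability, for each }u.\tag{2.9}$$

**3. Two elementary bounds.** Scaling gives $\langle K\rangle=Dn/(4N^2)\le D/4$.

Next put $t'=\sum_{\mu\ge2}T_{\mu\mu}$. By (2.7), at least half the eigenvalues of $\Delta$ are at most $8t'$. Given $X'$, the variable $16N^2t'T_{11}$ therefore dominates a $\chi^2$ variable with at least $n/2$ degrees of freedom. It follows that $\mathrm{tr}\,T\ge1/8$ with probability tending to one.

**4. No single eigenvalue dominates.** We claim that
$$R^2/(N\,\mathrm{tr}\,T)\to0\quad\text{in probability.}\tag{2.10}$$
Fix $\epsilon>0$ and distinct unit vectors $u_1,\dots,u_M$, with $M>4/\epsilon$. Put $A_i=x(u_i)-u_i\cdot X$, and choose unit vectors $\psi_i$ with $A_i\psi_i=0$. By (2.9), with probability tending to one,
$$A_i+A_j\ge x(u_i)+x(u_j)-|u_i+u_j|R\ge\kappa R\qquad(i\ne j).$$
Since $\psi_i^\dagger\psi_j=\psi_i^\dagger[A_j,(A_i+A_j)^{-1}]\psi_j$, it follows that
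$$|\psi_i^\dagger\psi_j|\le\frac{\|[A_i,A_j]\|}{\kappa^2R^2}\le\frac{\sqrt{NK}}{\kappa^2R^2}.$$
On the event $R^2\ge\epsilon N\,\mathrm{tr}\,T$, these overlaps tend to zero in probability, by step 3. On that event, apart from a set of vanishing probability, we therefore have $\sum_i\psi_i\psi_i^\dagger\le2$ and
$$N\,\mathrm{tr}\,T\ge\frac12\sum_i\psi_i^\dagger\Big(\sum_\mu X_\mu^2\Big)\psi_i\ge\frac12\sum_ix(u_i)^2\ge\frac{MR^2}4 .$$
This contradicts $M>4/\epsilon$ and proves (2.10).

**5. Conclusion.** Apply (2.8) to $B=X_2/N$. As $B$ is traceless, we may take $\beta_k^2=\bar k\,T_{22}/N$. This gives $\langle N\theta\,T_{12}^2/T_{22}\rangle\le\frac12$. On the event of Lemma 1,
$$\frac{T_{12}^2}{(\mathrm{tr}\,T)^2}\le\frac{N\theta\,T_{12}^2}{T_{22}}\cdot\frac{R^2}{hN\,\mathrm{tr}\,T}.$$
By (2.10), the left side tends to zero in probability. It is bounded, so its mean also tends to zero. Finally, $O(D)$ invariance gives
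$$\Big\langle\frac{\sum_\mu(t_\mu-\bar t)^2}{(\mathrm{tr}\,T)^2}\Big\rangle=(D-1)(D+2)\Big\langle\frac{T_{12}^2}{(\mathrm{tr}\,T)^2}\Big\rangle\longrightarrow0 .\qquad∎$$

## 3 Generalization

We now allow any $\alpha\in\mathcal D$ in (2.1). We say that a property holds *typically* if, for some $\delta>0$, it has probability at least $1-e^{-\delta N^2}$ for all large $N$ and all $\|\Lambda-1\|\le\delta$. Here $\delta$ may depend on the property and on $\alpha,g$. The symmetry is *unbroken* if $t_1/t_D\le1+\epsilon$ typically for every $\epsilon>0$. It is *broken* if $t_1/t_D\ge1+\epsilon$ typically for some $\epsilon>0$.

This covers the procedure of [1], in which $\Lambda$ is diagonal with strictly increasing entries and is sent to 1 after $N\to\infty$. Indeed, given its eigenvalues, the orientation of $T$ has weight $e^{-N^2\mathrm{tr}\,\Lambda T}$, which concentrates at $\mathrm{diag}(t_1,\dots,t_D)$.

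We first reduce the problem to a minimization over $T$. For $T>0$ define
$$\Omega(T)=\int_{T[X]\le T}e^{-N^2gK}\,dX,\qquad W=-N^{-2}\log\Omega,\qquad S=U+W,$$
where $\le$ is the order of quadratic forms. These functions depend on $N$ and are $O(D)$ invariant. Clearly $W$ decreases as $T$ increases. Rescaling $X$ also gives
$$0\le W(T)-W(sT)\le\tfrac D2\log s\qquad(s\ge1).\tag{3.1}$$
Hence $S$ is continuous, uniformly in $N$, on compact sets. Below, compact sets consist of positive definite matrices, and $o(1)$ is uniform on such sets at fixed $g$.

**Lemma 2.** *Typically $T$ lies in a compact set independent of $N$. For every compact set $\mathcal C$ and every $\epsilon>0$, typically $S(T)\le\min_{\mathcal C}S+\epsilon$.*

*Proof.* The main point is that the flat directions of $K$ let us saturate the constraint in $\Omega$ at negligible cost. We claim that, uniformly for $T\in\mathcal C$,
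$$\int_{\|T[X]-T\|\le CN^{-3}}e^{-N^2gK}dX\ge e^{-CN^{3/2}}\,\Omega(T).\tag{3.2}$$

Let $\mathcal H_0\subset\mathcal H$ consist of the matrices whose first $D+1$ rows and columns vanish. Decompose $X_\mu=Y_\mu+Z_\mu$, with $Y_\mu\in\mathcal H_0$ and $Z_\mu\perp\mathcal H_0$. Then $T[X]=T[Y]+T[Z]$, and $Z$ ranges over a space of dimension $O(N)$.

By unitary invariance and Markov's inequality, at least half of $\Omega(T)$ comes from configurations whose first $D+1$ rows have Euclidean norm at most $C$. For these, $\|Z_\mu\|_2\le C$. Moreover, $Y_\mu$ is the lower block of $X_\mu$ up to a scalar. So $[Y_\mu,Y_\nu]$ differs from the lower block of $[X_\mu,X_\nu]$ by at most $C$ in $\|\cdot\|_2$. It follows that $K(Y)^{1/2}\le K(X)^{1/2}+CN^{-1/2}$, and hence
$$K(Y)\le(1+N^{-1/2})K(X)+CN^{-1/2}.$$
Integration over $Z$ contributes a factor $e^{O(N\log N)}$. Rescaling $Y$ by $(1+N^{-1/2})^{-1/4}$ then gives
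$$\Omega(T)\le e^{CN^{3/2}}\int_{T[Y]\le T}e^{-N^2gK(Y)}dY .$$

The traceless diagonal matrices supported on the first $D+1$ entries form a $D$-dimensional space. For each $Y$, choose $Z^0_1,\dots,Z^0_D$ in this space with $T[Z^0]=T-T[Y]$. They commute with each other and with $Y$, so $K(Y+Z^0)=K(Y)$. On the ball $|Z-Z^0|\le N^{-3}$, the quantity $N^2K$ changes by $O(1)$ and $T[X]$ by $O(N^{-3})$. This ball has volume $e^{-O(N\log N)}$, which proves (3.2).

Consequently $\mathcal Z\ge\exp\{-N^2(\min_{\mathcal C}S+C\delta+o(1))\}$. The function $S$ is bounded above on $\mathcal C$, uniformly in $N$, as one sees by restricting $\Omega$ to matrices of small operator norm. Together with (2.4), this proves the first assertion.

Cover the resulting compact set by finitely many sets $\{T_i/s<T<sT_i\}$, with $s$ close to 1. By (3.1), on each of them $S$ varies by at most $\epsilon/4$, and its weight is at most $\exp\{-N^2(S(T_i)-\epsilon/4-C\delta)\}$. Dividing by $\mathcal Z$ and taking $\delta$ small proves the second assertion. ∎

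The next lemma says that, at fixed determinant, the Yang–Mills weight is largest at the isotropic point. It is exact at finite $N$.

**Lemma 3.** *$W(T)\ge W(\tau1)\ge W(\bar t\,1)$. More generally, if $T$ is block diagonal, replacing a block by the geometric or arithmetic mean of its eigenvalues does not increase $W$.*

*Proof.* The number $1/\tau$ lies between the extreme eigenvalues of $T^{-1}$. After a rotation we may therefore assume that $(T^{-1})_{11}=1/\tau$. Write
$$T=\begin{pmatrix}T_{11}&v^T\\ v&T'\end{pmatrix},\qquad X_1=\tilde X_1+(T'^{-1}v)\cdot X' .$$
The constraint $T[X]\le T$ becomes $T[\tilde X_1,X']\le\tau\oplus T'$. For fixed $X'$, this confines $\tilde X_1$ to a bounded convex set $\Sigma=-\Sigma$.

By Prékopa's theorem that marginals of log-concave functions are log-concave [14], the function
$$B\mapsto\int_{\Sigma+B}e^{-Ng\,\mathrm{Tr}\,X_1\Delta X_1}dX_1$$
is log-concave. It is also even, so it is largest at $B=0$. Integrating over $X'$ and using (2.5) gives $\Omega(T)\le\Omega(\tau\oplus T')$.

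Since $\det T'=\tau^{D-1}$, we may repeat the step inside $T'$, and after $D-1$ steps we reach $\tau1$. The same steps can be carried out inside a single block. The statements about arithmetic means follow by monotonicity. ∎

We also need the size of $W$. Put $W_0(T)=-\frac12\log\det(2eT)$.

**Lemma 4.** *With $\kappa,C$ depending only on $D$,*
$$\kappa\min(1,gt_1t_2)-o(1)\le W-W_0\le2gc_2+o(1).\tag{3.3}$$
*For $g>0$ we also have*
$$\Big|W-W_0-\tfrac12\log\max_{j\in\{0,2,3,\dots,D\}}g^{j/2}t_1\cdots t_j\Big|\le C+o(1).\tag{3.4}$$

*Proof.* We take $T$ diagonal and prove the four inequalities in turn.

*Upper bound in (3.3).* The volume of $\{T[X]\le T\}$ is proportional to $(\det T)^{n/2}$. Under the Gaussian weight $e^{-N^2\mathrm{tr}\,T[X]}$, the matrix $T[X]$ converges to $\frac12\cdot1$. This fixes the constant, and the volume is $e^{-N^2(W_0+o(1))}$.

The uniform measure on this set is invariant under $O(n)$ acting on $\mathcal H$. By (2.7), a uniformly random orthonormal pair $A,B$ has mean $|[A,B]|^2$ at most $2N^2/(n-1)$. For a general pair, the average over $O(n)$ is multiplied by its Gram determinant. The uniform mean of $K$ therefore satisfies
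$$\mathbb E K\le\frac{2N^2}{n-1}\,c_2(T).\tag{3.5}$$
Jensen's inequality gives the bound.

*Lower bound in (3.3).* Bound the indicator of $T[X]\le T$ by $\exp\{\frac{N^2}2\sum_\mu(1-|X_\mu|^2/t_\mu)\}$, and keep only $[X_1,X_2]$ in $K$. Gaussian integration gives
$$\Omega(T)\le e^{-N^2(W_0+o(1))}\ \mathbb E\prod_{i<j}\big(1+4gt_1t_2(x_i-x_j)^2\big)^{-1},$$
where the $x_i$ are the eigenvalues of a matrix with weight $e^{-N\mathrm{Tr}A^2}$. Their differences do not depend on whether the trace is removed.

The empirical law of the $x_i$ lies in any given weak neighbourhood of the semicircle law on $[-\sqrt2,\sqrt2]$, except with probability $e^{-\kappa N^2}$ [15]. Outside that exceptional event, at least $\kappa N^2$ pairs have $|x_i-x_j|>\frac12$. The expectation is thus at most $e^{-\kappa N^2}+(1+gt_1t_2)^{-\kappa N^2}$, as required.

*Lower bound on $W$ in (3.4).* For fixed $M$,
$$\int_{|A|,|B|\le M}e^{-N^2g|[A,B]|^2}dA\,dB\le(C/g)^{N^2/2}e^{o(N^2)},\tag{3.6}$$
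with $C$ absolute. To see this, diagonalize $A$. The Jacobian is $e^{O(N^2)}\prod_{i<j}(x_i-x_j)^2$. Each off-diagonal entry of $B$ integrates to at most $1/(g(x_i-x_j)^2)$, which cancels the Vandermonde factor. The remaining $O(N)$ variables contribute $e^{O(N\log N)}$.

For $j\ne1$, group $X_1,\dots,X_j$ into pairs and at most one triple, and drop all other commutators. For the triple use the Cauchy–Schwarz bound
$$\int f(A,B)f(B,B')f(B',A)\,dA\,dB\,dB'\le\Big(\int f^2\Big)^{3/2},$$
followed by (3.6) with $2g$ in place of $g$. Each remaining matrix contributes at most $e^{N^2}t_\mu^{n/2}$. Thus
$$W\ge\frac j4\log g-\frac12\sum_{\mu>j}\log t_\mu-C-o(1),$$
which is the required bound.

*Upper bound on $W$ in (3.4).* Choose a diagonal $\tilde T\le T$ as follows. If $t_2\ge g^{-1/2}$, put $\tilde t_\mu=\min(t_\mu,g^{-1/2})$ for all $\mu$. Otherwise put $\tilde t_1=\min(t_1,1/(gt_2))$ and leave the other entries unchanged. In both cases $gc_2(\tilde T)\le\binom D2$, and $\det T/\det\tilde T=g^{j/2}t_1\cdots t_j$ for some $j\ne1$. Now use $W(T)\le W(\tilde T)$ and (3.3). ∎

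We can now describe the phases, starting with the symmetric one.

**Theorem 2.** *Let $\alpha\in\mathcal D$ and $g\ge0$. The symmetry is unbroken under any one of the following conditions, in which $p$ ranges over $1,\dots,D-1$:*

*(a) all $b_p\ge0$, and at least one of them is positive;*

*(b) $b_p\ge\frac{D-p}{D}\,b_0$ for all $p$;*

*(c) $a_p>2(D-1)(D-p)\,g\,a_0^2/D^2$ for all $p$.*

Conditions (a) and (b) do not involve $g$. At $g=0$, condition (c) covers all of $\mathcal D$ and recovers the symmetric phase of [1] there.

*Proof.* Lemma 3, (2.2) and (2.3) give
$$S(T)-S(\bar t\,1)\ge\sum_pb_pr_p,$$
$$S(T)-S(\tau1)\ge D(\bar t-\tau)+\sum_p\Big(b_p-\frac{D-p}Db_0\Big)r_p .$$
Under (a) or (b), the corresponding right side is continuous, independent of $N$, and positive unless $T$ is scalar. Lemma 2 then proves the claim.

For (c), condition on the ray through $X$. The density of $\rho=\mathrm{tr}\,\Lambda T$ is $\rho^{b_0N^2+Dn/2-1}e^{-N^2\rho}$ times a non-increasing function. Comparison with the Gamma law shows that typically $\bar t\le a_0/D+\epsilon$.

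Next write $\Omega(s1)=s^{Dn/2}\int_{T[X]\le1}e^{-N^2gs^2K}dX$. The exponential factor lowers the mean of $K$, so (3.5) gives
$$-\frac{\partial W(s1)}{\partial\log s}\ge\frac D2-2D(D-1)gs^2-o(1).$$
Integrate from $\tau$ to $\bar t$, and use Lemma 3 and (2.3). We obtain
$$S(T)-S(\bar t\,1)\ge\sum_p\big[a_p-2(D-1)(D-p)g\bar t^{\,2}\big]r_p-o(1).$$
For small $\epsilon$ all the brackets are typically bounded below by a positive constant, and Lemma 2 applies again. ∎

Condition (c) fails within a distance of order $g$ from the critical ray. A broken phase appears on that same scale.

**Theorem 3.** *For every $\epsilon>0$ and $M\ge1$ there is $\kappa_0>0$ with the following property. Suppose that $0<g\le M$, that $1/M\le a_0\le M$, and that $0<a_p\le\kappa_0g$ for $1\le p<D$. Then typically*
$$|t_1-a_0|\le\epsilon,\qquad t_2\le\epsilon .$$

*Proof.* Let $T_\eta$ have trace $a_0$ and eigenvalues proportional to $(1,\eta,\dots,\eta)$, where $0<\eta<1$. Put $\phi(x)=x-a_0\log x$. Compare $T$ with $T_\eta$ using Lemma 2, (3.3) and $r_p(T)\ge0$. Typically
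$$\phi(\mathrm{tr}\,T)-\phi(a_0)+\kappa\min(1,gt_1t_2)\le g\Big(\kappa_0\sum_pr_p(T_\eta)+D^2M^2\eta\Big).$$
Choosing first $\eta$ and then $\kappa_0$, we can make the bracket on the right arbitrarily small. The function $\phi$ has its unique minimum at $a_0$, and $\min(1,gt_1t_2)\ge g\min(1/M,t_2^2)$. Hence $|\mathrm{tr}\,T-a_0|$ and $t_2$ are as small as we wish. ∎

It remains to consider strong coupling. Put
$$b_*=2b_1+\frac{D-2}2 .$$
The notation $\asymp$ means equality up to factors that depend only on $\alpha$ and $D$. The limit $N\to\infty$ is taken at fixed $g$.

**Theorem 4.** *Let $\alpha\in\mathcal D$ and $g>1$.*

*(i) Suppose that exactly one of $b_0,\dots,b_D,b_*$ is the smallest. If it is $b_d$, then typically*
$$t_1,\dots,t_d\asymp1,\qquad t_{d+1},\dots,t_D\asymp g^{-1/2}.$$
*If it is $b_*$, then typically $t_1\asymp1$ and $t_2,\dots,t_D\asymp g^{-1}$.*

*(ii) Suppose that the unique smallest is $b_d$, with $1\le d<D$, and that*
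$$b_p>\frac{D-p}{D-d}\,b_d\qquad\text{for }d<p<D.$$
*Then there is $g_0$ such that, for every $g\ge g_0$ and every $\epsilon>0$, typically $t_1/t_d\le1+\epsilon$ and $t_{d+1}/t_D\le1+\epsilon$.*

*(iii) If $\min_{1\le p<D}b_p<\min(b_0,0)$, then typically $t_1/t_D\ge\kappa g^{1/2}$, with $\kappa$ independent of $g$. No uniqueness is assumed here.*

*Proof.* Put $y_\mu=-\log t_\mu$, $y_0=0$ and $\ell=\frac12\log g$. By (2.2) and (3.4),
$$S=\mathrm{tr}\,T+E(y)+D\ell/2+O(1),$$
where the error is bounded independently of $g$ once $N$ is large, and
$$E(y)=\sum_{p=0}^{D-1}b_p(y_{p+1}-y_p)+\frac12(y_1+y_2-2\ell)_++\frac12\sum_{\mu\ge3}(y_\mu-\ell)_+ .$$
Consider $E$ on the cone $0\le y_1\le\dots\le y_D$. It is convex and piecewise linear. It tends to infinity, because $E+D\ell/2\ge\sum_{p=0}^{D-1}a_p(y_{p+1}-y_p)$. Its set of minimizers $\mathcal Y$ is therefore the convex hull of some vertices of its cells of linearity.

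At a vertex, no group of equal coordinates can move while the active constraints stay active. If $y_1<y_2$ and $y_1+y_2=2\ell$, this forces
$$y=y^*=(0,2\ell,\dots,2\ell).$$
Otherwise every coordinate must be $0$ or $\ell$. Then $y=y^{(d)}$ for some $0\le d\le D$, where $y^{(d)}$ has $d$ zeros followed by entries $\ell$. The values at these points are
$$E(y^{(d)})=b_d\,\ell,\qquad E(y^*)=b_*\,\ell .$$

Hoffman's bound [16] says that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $E-\min E\ge\kappa\,\mathrm{dist}(y,\mathcal Y)$ on the cone. By homogeneity in $(y,\ell)$, this $\kappa$ does not depend on $\ell$.

If $y_1<0$, replace the negative coordinates by zero. This changes both $y$ and $E$ by $O(|y_1|)$, which the term $\mathrm{tr}\,T\ge e^{|y_1|}$ absorbs. On $\mathcal Y$ we have $\mathrm{tr}\,T\le D$. Lemma 2 thus shows that typically
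$$\mathrm{dist}(y,\mathcal Y)\le C,$$
with $C$ independent of $g$. This proves (i). Under the hypothesis of (iii), neither $y^{(0)}$ nor $y^{(D)}$ is a minimizer. Then $y_D-y_1\ge\ell$ on $\mathcal Y$, which proves (iii).

For (ii), write $T=T_1\oplus T_2$, where $T_1$ carries the $d$ large eigenvalues. By (i), the variables
$$x=(t_\mu)_{\mu\le d},\qquad z=\big(\log(g^{1/2}t_\mu)\big)_{\mu>d}$$
typically lie in compact cubes independent of $g$, with $x$ bounded away from zero. On these cubes, up to factors $1+O(g^{-1/2})$, we have $c_k=c_k(T_1)$ for $k\le d$ and $c_k=c_d(T_1)c_{k-d}(T_2)$ for $k>d$. Applying (2.2) and (2.3) to each block gives
$$\begin{aligned}U={}&\mathrm{tr}\,T_1-(b_0-b_d)\log\bar t(T_1)+\sum_{1\le p<d}(b_p-b_d)\,r_p(T_1)\\&-b_d\log\tau(T_2)+\sum_{d<p<D}\Big(b_p-\frac{D-p}{D-d}b_d\Big)r_{p-d}(T_2)+\text{const}+\mathcal R .\end{aligned}$$
The remainder $\mathcal R$ is symmetric in $x$ and in $z$. It is $O(g^{-1/2})$ together with its first two derivatives.

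Replace the entries of $x$ by their mean, and likewise those of $z$. Let $w$ be the squared length of this displacement. By Lemma 3, $W$ does not increase. All coefficients of the $r_p$ above are positive, and $r_1$ of a block is comparable to the variance of its variables. So $U-\mathcal R$ decreases by at least $\kappa w$.

By symmetry, the derivative of $\mathcal R$ along the displacement vanishes at its endpoint. Hence $\mathcal R$ changes by $O(g^{-1/2})w$. For large $g$, the function $S$ therefore decreases by at least $\kappa w/2$. By Lemma 2, $w$ is typically smaller than any given positive number. ∎

For an example, take $D\ge3$, $1\le d<D$ and $0<\beta<\frac12$, and choose
$$\prod_kc_k^{\alpha_k}=\Big(\frac{c_d^{\,2}}{c_{d-1}c_{d+1}}\Big)^{\beta}.\tag{3.7}$$
Then $b_d=-\beta$, all other $b_p$ vanish, and $b_*>b_d$. The hypotheses of (i) and (ii) hold, and they are open conditions. At large $g$, the matrix $T$ has asymptotically two distinct eigenvalues, of multiplicities $d$ and $D-d$. This is the pattern $O(D)\to O(d)\times O(D-d)$.

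## 4 Discussion and conclusions

The commutator interaction changes the phase diagram of [1] in two ways. The broken phase becomes an open region, and at strong coupling it can have any number of large eigenvalues. In these phases the remaining eigenvalues are small but non-zero.

Theorems 2(a) and 4(iii) together give an exact criterion. Fix $(\alpha_2,\dots,\alpha_D)\ne0$ with $a_1,\dots,a_{D-1}>0$. Since $\alpha_1$ enters only $b_0$, *the symmetry is unbroken for all admissible $\alpha_1$ and all $g$ if and only if $b_1,\dots,b_{D-1}\ge0$.* When only the trace and the determinant are present, the threshold moves from $\alpha_D=-\frac12$ in the Gaussian model to $\alpha_D=0$.

Equation (3.4) explains the shift. In the Gaussian model, the Jacobian $(\det T)^{N^2/2}$ penalizes degenerate configurations. Once the eigenvalues exceed $g^{-1/2}$, the interaction cancels this factor, up to a bounded term in the effective action. The pure Yang–Mills point $\alpha=0$ is itself symmetric by Theorem 1. Yet (3.7) shows that arbitrarily small real exponents select any dimension, provided $g$ is large enough.

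Several questions remain open. We have not located the phase boundaries at intermediate coupling, nor proved that the $t_\mu$ have limits. The ray $\alpha_1>0$, $\alpha_2=\dots=\alpha_D=0$ is not decided at large $g$. The proof of Lemma 2 uses a few distant matrix eigenvalues, and $T$ does not distinguish these from an extended bulk. The same issue has been debated for the four-dimensional supersymmetric integral [17], and our results on broken phases concern $T$ only. Finally, a fermionic determinant destroys the conditional Gaussian structure in (2.5), so our arguments do not apply to the supersymmetric models.

## A Appendix

We prove Lemma 1. All constants depend only on $D$. Since $q(P)=q(1-P)$, we may fix a rank $k\le N/2$. The Grassmannian of projections of rank $k$ has real dimension $m=2k(N-k)\ge kN$. We show that, for small $h$,
$$\Pr\Big(\min_Pq(P)<hk/R^2\Big)\le2e^{-m}.\tag{A.1}$$
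Summing over $k$ then proves the lemma.

**Critical points.** Let $\mathcal O_P$ be the $m$-dimensional space of Hermitian matrices that are off-diagonal with respect to $P$. Write $X=Y+V$, where $V=(V_2,V_3)\in\mathcal O_P^2$ consists of the off-diagonal parts of $X_2$ and $X_3$. Then $q(P)=\|V\|_2^2$. For $J\in\mathcal O_P$ put
$$LJ=(i[J,Y_2],\,i[J,Y_3]),\qquad GJ=(i[J,V_2],\,i[J,V_3]).$$
The pair $LJ$ is off-diagonal and $GJ$ is block diagonal. Expansion gives
$$q(e^{-iJ}Pe^{iJ})=\|V\|_2^2+2(V,LJ)+\|LJ\|_2^2-\|GJ\|_2^2+O(J^3).$$
Thus $P$ is critical exactly when $L^TV=0$, and the Hessian there is $2(L^TL-G^TG)$.

At a minimum, $G^TG\le L^TL$. In that case $LJ=0$ implies that $J$ commutes with $X_2$ and $X_3$. For almost every $X$, the map $L$ is therefore injective at every minimum.

**The Jacobian.** Let $\mathcal M$ be the manifold of triples $(P,Y,V)$ with $L$ injective and $L^TV=0$. For fixed $(P,Y)$, the variable $V$ ranges over a linear space of dimension $2m-m=m$. Hence $\dim\mathcal M=Dn$. We give $\mathcal M$ the measure $dP\,dY\,dV$, where $dP$ is invariant and the other two factors are Euclidean.

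Consider the map $(P,Y,V)\mapsto X=Y+V$. Its variation is $\delta X=i[J,X]+\delta Y+\delta V$. Differentiating the constraint gives
$$\delta V=\delta V^\perp+L(L^TL)^{-1}G^T\delta Y,\qquad L^T\delta V^\perp=0,$$
where $G^T$ acts on $(\delta Y_2,\delta Y_3)$. The block-diagonal and off-diagonal parts of $(\delta X_2,\delta X_3)$ are therefore
$$\delta Y+GJ,\qquad \delta V^\perp+L\big(J+(L^TL)^{-1}G^T\delta Y\big).$$
The other matrices contribute a triangular factor of determinant one. Taking a Schur complement, the Jacobian is, up to normalization,
$$\mathcal J=\det(L^TL)^{1/2}\,\big|\det\big(1-(L^TL)^{-1}G^TG\big)\big| .\tag{A.2}$$

**The number of preimages.** Preimages of $X$ with $\mathcal J\ne0$ are non-degenerate critical points of $q$. Any finite set of them lies, after a unitary change of basis, in the chart
$$P=F\Gamma F^\dagger,\qquad F=\begin{pmatrix}1\\ \zeta\end{pmatrix},\qquad \Gamma F^\dagger F=1,$$
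where $\zeta$ and $\Gamma$ are complex matrices of sizes $(N-k)\times k$ and $k\times k$. Criticality reads
$$(-\zeta,\ 1)\sum_{a=2,3}[X_a,[X_a,F\Gamma F^\dagger]]\;F=0 .$$
Together with $\Gamma F^\dagger F=1$, this is a square system of $m+2k^2\le2m$ real polynomial equations, each of degree at most 5. Non-degenerate critical points are non-singular solutions. By Bézout's theorem there are at most $5^{2m}$ of them.

Let $\nu$ be the measure $e^{-N^2K}\mathcal J\,dP\,dY\,dV$, divided by the massless partition function. The area formula gives
$$\nu(\mathcal M)\le5^{2m}.\tag{A.3}$$
Call a point of $\mathcal M$ *bad* if $P$ minimizes $q$ and $q(P)<hk/R^2$. By the same formula, the probability in (A.1) is at most $\nu(\text{bad})$.

**Comparison along lines.** Fix $(P,Y)$ and a line $V=\rho\omega$, with $\rho\in\mathbb R$ and $\|\omega\|_2=1$. The operator $L$ is constant on this line and $G$ is linear in $\rho$. In polar coordinates, (A.2) shows that $\nu$ has density proportional to
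$$|\rho|^{m-1}\prod_{i=1}^m|1-\xi_i^2\rho^2|\;e^{-\Phi(\rho)},\qquad \Phi(\rho)=N^2K(Y+\rho\omega),\tag{A.4}$$
for some $\xi_i\ge0$.

Put $R_0=\max_\mu\|Y_\mu\|$ and $\|\omega\|=\max_a\|\omega_a\|$. Define $s>0$ by
$$s(R_0+s\|\omega\|)=\sqrt k .$$
For $|\rho|\le2s$ we have $\|X_\mu\|\le2\sqrt k/s$. Each term of $\Phi''$ is $N$ times a trace containing two factors $\omega$ and two factors $X$. Hence
$$|\Phi''(\rho)|\le CN\max_\mu\|X_\mu\|^2\le Cm/s^2\qquad(|\rho|\le2s).\tag{A.5}$$

Let $\eta=(4h)^{1/4}\le1$. At a bad point, $R_0\le R$ and $|\rho|\,\|\omega\|\le R$, so
$$|\rho|(R_0+|\rho|\,\|\omega\|)\le2|\rho|R<\eta^2\sqrt k .$$
This forces $|\rho|\le\eta s$. The product in (A.4) is at most one at a bad point, because $G^TG\le L^TL$ there. If $\rho_0$ minimizes $\Phi$ on $[-\eta s,\eta s]$, the bad part of the line therefore has mass at most
$$2(\eta s)^me^{-\Phi(\rho_0)}.$$

Let $I$ be an interval of length $s$ with endpoint $\rho_0$, on the side where $\Phi'(\rho_0)(\rho-\rho_0)\le0$. Then $I\subset[-2s,2s]$, and (A.5) gives $\Phi\le\Phi(\rho_0)+Cm$ on $I$.

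For any real $\rho_1$, the mean of $\log(|\rho-\rho_1|/s)$ over $I$ is at least $-1-\log2$. It follows that the mean of $\log|1\pm\xi_i\rho|$ is at least $-C$. Indeed, if $\xi_is\le\frac14$, then $|1\pm\xi_i\rho|\ge\frac12$ on $I$. Otherwise $|1\pm\xi_i\rho|\ge|\rho\pm1/\xi_i|/(4s)$. By Jensen's inequality, the mass of $I$ under (A.4) is at least
$$s^me^{-\Phi(\rho_0)-Cm}.$$

On every line, the bad points thus carry at most a fraction $2(C\eta)^m$ of the mass. With (A.3) this gives
$$\nu(\text{bad})\le2(25\,C\eta)^m .$$
Choosing $h$ small proves (A.1). ∎

## References

[1] G. Vernizzi and J. F. Wheater, *Rotational symmetry breaking in multi-matrix models*, hep-th/0206226.

[2] N. Ishibashi, H. Kawai, Y. Kitazawa and A. Tsuchiya, Nucl. Phys. B498 (1997) 467.

[3] H. Aoki, S. Iso, H. Kawai, Y. Kitazawa and T. Tada, Prog. Theor. Phys. 99 (1998) 713.

[4] J. Nishimura and G. Vernizzi, JHEP 04 (2000) 015; J. Nishimura, Phys. Rev. D65 (2002) 105012.

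[5] T. Hotta, J. Nishimura and A. Tsuchiya, Nucl. Phys. B545 (1999) 543, hep-th/9811220.

[6] W. Li and X. Su, *Bootstrapping Yang-Mills matrix integrals*, arXiv:2510.06704; X. Su, arXiv:2611.38886.

[7] A. Martina and H. Murali, *On the strong coupling limit of Yang-Mills matrix models*, arXiv:2607.21593.

[8] J. Hoppe, Ph.D. thesis, MIT (1982); V. A. Kazakov, I. K. Kostov and N. Nekrasov, Nucl. Phys. B557 (1999) 413.

[9] A. Guionnet and É. Maurel-Segala, ALEA 1 (2006) 241; *Matrix models at low temperature*, arXiv:2210.05239.

[10] P. Austing and J. F. Wheater, JHEP 02 (2001) 028, hep-th/0101071.

[11] G. Paouris and P. Pivovarov, arXiv:1607.00519; J. Haddad, arXiv:2309.13298. For ellipsoids see A. Burchard and M. Fortier, arXiv:1104.4103, and references there.

[12] J. W. Demmel, Math. Comp. 50 (1988) 449; P. Bürgisser, F. Cucker and M. Lotz, math/0605635.

[13] M. B. Hastings, Phys. Rev. A76 (2007) 032315.

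[14] A. Prékopa, Acta Sci. Math. (Szeged) 34 (1973) 335.

[15] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields 108 (1997) 517.

[16] A. J. Hoffman, J. Res. Nat. Bur. Standards 49 (1952) 263.

[17] Z. Burda, B. Petersson and J. Tabaczek, hep-lat/0012001; J. Ambjørn, K. N. Anagnostopoulos, W. Bietenholz, F. Hofheinz and J. Nishimura, Phys. Rev. D65 (2002) 086001.
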